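# Single Functional Index Quantile Regression with an Unknown Missing at Random Mechanism: Uniform Rates and the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kadiri, Mekki and Rabhi (2023) gave rates, uniform in the index, for kernel estimators of the conditional distribution and quantiles given a projection of a functional covariate. They require the responses to be missing at random (MAR) given each projection separately, which ordinary MAR does not imply. This paper obtains uniform almost complete rates for independent data under ordinary MAR, when the unknown response probability is bounded below and belongs to a given class of controlled entropy. Missing responses are imputed by a sequential rule that estimates neither this probability nor the regression on the whole curve. For Hölder conditional distributions, ellipsoids of indices and a single index response probability, under small ball and moment conditions, the rate is minimax up to logarithmic factors. This determines exactly when missing responses worsen the minimax exponent.

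**Keywords:** functional data analysis, functional single index, conditional quantile, missing at random, imputation, minimax rate

**JEL Classification:** C13, C14, C21

## 1. Introduction

Single index methods describe a real response $Y$ through one projection $\langle\theta,X\rangle$ of a curve $X$. The index is chosen from the data, and the model is often only an approximation (Hall and Yao, 2005). It is therefore useful to estimate the conditional distribution function $F(\theta,y,x)$ and its quantiles for all $\theta$ in a set $\Theta$ at once.

Missing responses with functional covariates were studied by Ferraty, Sued and Vieu (2013) and by Ling, Liang and Vieu (2015). Litimein et al. (2023) gave uniform rates for local linear estimators of distributions and quantiles. For the single functional index, Kadiri, Mekki and Rabhi (2023) used the complete cases and obtained the uniform bound

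$$O\big(h_n^{\alpha_1}+g_n^{\alpha_2}\big)+O_{a.co.}\left(\sqrt{\frac{\log (d_n^{S_{\mathcal H}}d_n^{\Theta})}{n g_n\phi(h_n)}}\right),\tag{1.1}$$

with companion bounds for derivatives and quantiles. Here $h_n,g_n$ are bandwidths, $\phi$ is a small ball probability, and the $d_n$ are covering numbers. Allal, Kadiri and Rabhi (2024) then studied asymptotic normality.

Bound (1.1) assumes that the response indicator $\delta$ is independent of $Y$ given $\langle\theta,X\rangle$, for **every** $\theta\in\Theta$. This fails in very simple MAR models. Let $X$ be Gaussian with covariance $\Gamma$, let $Y$ equal $\langle\theta_0,X\rangle$ plus independent Gaussian noise, and let $\mathbb P(\delta=1|X,Y)=p(\langle\beta,X\rangle)$ with $p$ strictly increasing. Given $\langle\theta,X\rangle$, the variables $Y$ and $\delta$ are correlated unless

$$\langle\Gamma\theta_0,\beta\rangle\langle\Gamma\theta,\theta\rangle=\langle\Gamma\theta_0,\theta\rangle\langle\Gamma\beta,\theta\rangle .$$

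Off this quadric, the complete cases have the wrong conditional distribution.

The usual remedy is inverse probability weighting, possibly augmented by an outcome regression (Wang, Rotnitzky and Lin, 2010; Kennedy, 2023). Without an outcome model, the standard bounds for these methods contain the full estimation error of the response probability. For a class of entropy $\varepsilon^{-2}$, that error is typically $n^{-1/4}$, which exceeds the kernel error $n^{-1/3}$ at a fixed index in the Lipschitz case.

This paper makes two contributions.

1. **A uniform theorem under ordinary MAR** (Theorem 3.1). The response probability is bounded below and lies in a given class. The entropy of that class enters through one additive term, which does not change the rate for entropies $\varepsilon^{-q}$ with $q<2$. The theorem also covers the missingness assumption behind (1.1). In both cases, $g_n$ and $d_n^{S_{\mathcal H}}$ disappear from the bound.

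2. **The minimax exponent** (Theorems 4.1 and 4.2). Let $F$ be $\alpha$-Hölder in the projection, and let the response probability be $p(\langle\beta,X\rangle)$ with $p$ unknown and $a$-Hölder, where $\alpha,a\le1$. Let $\theta$ and the unknown $\beta$ range over ellipsoids with entropy exponents $\kappa,\kappa'\le2$. Under the small ball and moment conditions of Section 4, the minimax rate is $n^{-\rho}$ up to logarithms, where

$$\rho=\frac{\alpha}{1+\max\{2\alpha+\kappa,\ \alpha q\}},\qquad q=\frac{\max(1,\kappa')}{a}.\tag{1.2}$$

In particular, a Lipschitz link $p$ preserves the complete data exponent even when $\beta$ is an arbitrary point of the Hilbert unit ball.

Several ideas come from earlier work. Kim et al. (2022) showed that predictions whose residuals are orthogonal to a class of odds functions can replace weighting. The sequential rule below is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005), and exponential weights were combined with chaining by Cesa-Bianchi and Lugosi (1999). That $g_n$ is unnecessary in the stochastic term is known for complete functional data (Ferraty et al., 2010). The lower bound uses the correlated perturbations of Robins et al. (2009) and Poisson moment matching (Wu and Yang, 2016), which Zeng et al. (2024) applied to treatment effects.

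Section 2 gives the estimator and the hypotheses. Section 3 proves the general bounds, and Section 4 identifies the optimal exponent.

## 2. Model and estimator

### 2.1. The functional nonparametric framework

Let $(X_i,Y_i,\delta_i)_{i\le n}$ be independent copies of $(X,Y,\delta)\in\mathcal H\times\mathbb R\times\{0,1\}$, where $\mathcal H$ is an infinite-dimensional separable Hilbert space. One observes $(X_i,\delta_i,\delta_iY_i)$. For a fixed $\gamma\in(0,1)$, the targets are

$$F(\theta,y,x)=\mathbb P\big(Y\le y\mid\langle\theta,X\rangle=\langle\theta,x\rangle\big),\qquad \vartheta_\theta(\gamma,x)=\inf\{y:F(\theta,y,x)\ge\gamma\}.$$

Here $\theta\in\Theta\subset\mathcal H$, $x\in S_{\mathcal H}\subset\mathcal H$, and $y$ lies in a compact interval $S_{\mathbb R}$. Singletons $\Theta$ and $S_{\mathcal H}$ give the pointwise problem.

A constant $C_0\ge1$ and exponents $\alpha_1,\alpha_2\in(0,1]$ are fixed. The letters $c,C$ denote positive constants depending only on the fixed parameters. The notation $Z_n=O_{a.co.}(r_n)$ means that $\sum_n\mathbb P(|Z_n|>Cr_n)<\infty$ for some $C$.

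Let $\mathcal P$ be a given class of Borel functions $\mathcal H\to[1/C_0,1]$, with a countable subclass that is dense for pointwise convergence. Each $\theta$ is identified with the function $\langle\theta,\cdot\rangle$.

### 2.2. The estimators

Let $K(z)=\min\{1,(2-|z|)_+\}^2$, so that $\sqrt K$ is 1-Lipschitz. With $h=h_n$, put

$$k_i=k_i(\theta,x)=K\big(h^{-1}\langle\theta,X_i-x\rangle\big),\qquad |k|=\sum_{i=1}^nk_i .$$

Given imputed values $Y_i^*$, let $\check Y_i=\delta_iY_i+(1-\delta_i)Y_i^*$ and

$$\hat F(\theta,y,x)=\frac1{|k|}\sum_{i=1}^nk_i1\{\check Y_i\le y\},\qquad \hat\vartheta_\theta(\gamma,x)=\inf\{y:\hat F(\theta,y,x)\ge\gamma\}.\tag{2.1}$$

The same imputed values serve for all $\theta,x,y$ and $\gamma$. They are constructed in three steps.

**Nets.** Let $\mathcal Y$ be a regular grid of $S_{\mathbb R}$ containing its endpoints, with mesh at most $n^{-1/\alpha_2}$ and $O(n^{1/\alpha_2})$ points. Let $J=\lceil\log_2n\rceil$.

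For $0\le j\le J$, take a $2^{-j}h$-net $\Theta^j$ of $\Theta$ and a $2^{-j}$-net $\mathcal P^j$ of $\mathcal P$, for the distance $\max_i|f(X_i)-f'(X_i)|$. The nets are selected greedily along fixed dense sequences. They are thus separated at the same radii, and depend measurably on $X_1,\dots,X_n$ only. Define subsets of $\mathbb R^n$ by

$$\mathcal K_j=\Big\{\Big(\big[\sqrt K\big(h^{-1}(\langle\theta',X_i\rangle-u)\big)-2^{1-j}\big]_+^2\Big)_{i\le n}:\ \theta'\in\Theta^j,\ u\in2^{-j}h\mathbb Z\Big\},$$

$$\mathcal W_j=\big\{(1/\pi'(X_i)-1)_{i\le n}:\ \pi'\in\mathcal P^j\big\},\qquad\mathcal W_{-1}=\{0\}.$$

**Tests.** For $1\le j\le J$ and $0\le m\le J$, let $\mathcal T_{jm}$ consist of the pairs $t=(v,y_t)$, where $y_t\in\mathcal Y$ and $v$ is a nonzero coordinatewise product

$$v=\pm(k'-k'')(w'-w''),\qquad k'\in\mathcal K_j,\ k''\in\mathcal K_{j-1},\ w'\in\mathcal W_m,\ w''\in\mathcal W_{m-1}.$$

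For such $t$, put

$$\lambda_t=\log\big((J+1)^2\,\#\mathcal T_{jm}\big),\qquad c_t=\sqrt{\lambda_t}\,v/\|v\|_2,\qquad W_{t,0}=e^{-\lambda_t}.$$

Sums over $t$ run over the disjoint union of the $\mathcal T_{jm}$, so $\sum_tW_{t,0}\le1$.

**Imputation.** For $i=1,\dots,n$ in turn, let $Y_i^*$ be the smallest maximiser over $\mathcal Y\cup\{1+\max\mathcal Y\}$ of

$$\psi_i(y)=\sum_tW_{t,i-1}\tanh(c_{t,i})\,1\{y\le y_t\}.$$

It also maximises this step function over $\mathbb R$. Then set

$$D_i(y)=1\{Y_i\le y\}-1\{Y_i^*\le y\},\qquad W_{t,i}=W_{t,i-1}\big(1+\delta_iD_i(y_t)\tanh c_{t,i}\big).\tag{2.2}$$

Only observed responses are used. Moreover, $Y_i^*$ depends only on the curves and on $(\delta_r,\delta_rY_r)_{r<i}$. If a net is infinite or a denominator vanishes, the estimators are defined arbitrarily.

### 2.3. Assumptions on the functional variable and the missing mechanism

**(H1)** $\mathbb P(\delta=1\mid X,Y)=\pi(X)$ for some unknown $\pi\in\mathcal P$.

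**(H2)** $\mathbb P(|\langle\theta,X-x\rangle|\le h)\ge\phi(h)>0$ for all $\theta\in\Theta$, $x\in S_{\mathcal H}$ and $0<h\le1/C_0$.

For Borel sets $\mathcal X_n\subset\mathcal H$, let $\mathrm{Ent}_n(\varepsilon,\mathcal F)$ be the supremum, over $x_1,\dots,x_n\in\mathcal X_n$, of the logarithm of the $\varepsilon$-packing number of $\mathcal F$ for the distance $\max_i|f(x_i)-f'(x_i)|$.

**(H3)** $\sum_nn\,\mathbb P(X\notin\mathcal X_n)<\infty$, and $\mathrm{Ent}_n(\varepsilon,\Theta)<\infty$ for all $\varepsilon>0$.

### 2.4. The nonparametric model

The following conditions hold for all $\theta\in\Theta$ and $x\in S_{\mathcal H}$.

**(H4)** If $y_1,y_2\in S_{\mathbb R}$ and $|\langle\theta,x_r-x\rangle|\le1/C_0$ for $r=1,2$, then

$$|F(\theta,y_1,x_1)-F(\theta,y_2,x_2)|\le C_0\big(|\langle\theta,x_1-x_2\rangle|^{\alpha_1}+|y_1-y_2|^{\alpha_2}\big).$$

**(H5)** For a fixed $l\ge1$, with $\vartheta=\vartheta_\theta(\gamma,x)$ and $0<t\le1/C_0$, one has $\vartheta\pm t\in S_{\mathbb R}$ and

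$$F(\theta,\vartheta-t,x)+t^l/C_0\le\gamma\le F(\theta,\vartheta+t,x)-t^l/C_0 .$$

Comments on the hypotheses:

1. (H1) is MAR given the whole curve. The assumption of Kadiri et al. (2023), in uniform form, is the following. Neither assumption implies the other.

   **(H1′)** For every $\theta\in\Theta$, $\mathbb P(\delta=1\mid\langle\theta,X\rangle,Y)$ is a function of $\langle\theta,X\rangle$. This function is at least $1/C_0$ within distance $1/C_0$ of $\langle\theta,S_{\mathcal H}\rangle$.

2. (H4) concerns one-dimensional projections only. No model is imposed on $Y$ given $X$.

3. (H5) is needed only for quantiles. By Taylor's formula, it follows from a uniform version of the flatness condition (H9) of Kadiri et al. (2023).

## 3. Asymptotic study

### 3.1. Almost complete convergence

Define

$$I_n=\sqrt{\log n}+\sum_{j=1}^J2^{-j}\sqrt{\mathrm{Ent}_n(2^{-j}h_n,\Theta)},$$

$$\omega_n(N)=\min_{0\le r\le J}\Big\{2^{-r}+\frac1{\sqrt N}\sum_{m=0}^r2^{-m}\sqrt{\mathrm{Ent}_n(2^{-m},\mathcal P)}\Big\}.$$

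**Theorem 3.1.** *Assume (H2)–(H4), $h_n\to0$ and $I_n^2/(n\phi(h_n))\to0$.*

*(a) Under (H1),*

$$\sup_{\theta\in\Theta}\sup_{x\in S_{\mathcal H}}\sup_{y\in S_{\mathbb R}}|\hat F(\theta,y,x)-F(\theta,y,x)|=O(h_n^{\alpha_1})+O_{a.co.}(R_n),$$

*where*

$$R_n=\frac{I_n}{\sqrt{n\phi(h_n)}}+\omega_n\big(n\phi(h_n)\big).$$

*(b) Under (H1′), the complete case estimator $\sum_i\delta_ik_i1\{Y_i\le y\}/\sum_i\delta_ik_i$ satisfies the same bound without $\omega_n$.*

**Proof.** Let $\tilde F=|k|^{-1}\sum_ik_i1\{Y_i\le y\}$ be the unavailable complete data estimator. Put $F_h=\mathbb E[k_11\{Y_1\le y\}]/\mathbb Ek_1$ and $w_i=1/\pi(X_i)-1$. Since $1-\delta_i=\delta_iw_i+1-\delta_i/\pi(X_i)$,

$$\hat F-F=(F_h-F)+(\tilde F-F_h)-\frac1{|k|}\sum_ik_i\Big(1-\frac{\delta_i}{\pi(X_i)}\Big)D_i(y)-\frac1{|k|}\sum_ik_iw_i\delta_iD_i(y).\tag{3.1}$$

Let $\Omega_n=\{X_1,\dots,X_n\in\mathcal X_n\}$. By (H3), $\sum_n\mathbb P(\Omega_n^c)<\infty$. Four lemmas control the terms of (3.1).

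**Lemma 3.1.** *On $\Omega_n$, $\log\#\mathcal K_j\le C\log n+\mathrm{Ent}_n(2^{-j}h,\Theta)$. For every $(\theta,x)$ there are $k^j\in\mathcal K_j$ with $k^0=0$, $0\le k^j\le k$ and*

$$\|k^j-k^{j-1}\|_2\le24\cdot2^{-j}\sqrt{|k|},\qquad\|k-k^J\|_1\le8\sqrt{|k|}.$$

**Proof.** For a given $\theta'$, the vector defining $\mathcal K_j$ vanishes unless $u$ is within $2h$ of some $\langle\theta',X_i\rangle$. This leaves at most $n(2^{j+2}+1)$ values of $u$, which proves the first claim.

Define $k^j$ by choosing $\theta'$ within $2^{-j}h$ of $\theta$ and $u$ within $2^{-j}h$ of $\langle\theta,x\rangle$. The argument of $\sqrt K$ moves by at most $2^{1-j}$. Hence $0\le\sqrt{k_i}-(k_i^j)^{1/2}\le4\cdot2^{-j}$, and so

$$0\le k_i-k_i^j\le8\cdot2^{-j}\sqrt{k_i}.$$

The norm bounds follow from the triangle inequality, the Cauchy–Schwarz inequality and $2^J\ge n$. Finally, $k^0=0$ because $K\le1$. ∎

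**Lemma 3.2.** *Condition on a σ-field for which $X_1,\dots,X_n$ are measurable. For each $y\in\mathcal Y\cup\{\infty\}$, let $(\xi_i(y))_{i\le n}$ be martingale differences under the conditional law, bounded by $C_0$. On $\Omega_n$, with conditional probability at least $1-n^{-2}$,*

$$\Big|\sum_ik_i\xi_i(y)\Big|\le C_1I_n\sqrt{|k|}\qquad\text{for all }\theta,x\text{ and all these }y,$$

*where $C_1$ is a constant.*

**Proof.** For a fixed vector $v$, Azuma's inequality bounds the probability of $|\sum_iv_i\xi_i(y)|>C_0z\|v\|_2$ by $2e^{-z^2/2}$. Apply it to every $v\in\mathcal K_j-\mathcal K_{j-1}$, every $j\le J$ and every $y$, with $z^2=C(\log n+\mathrm{Ent}_n(2^{-j}h,\Theta))$. For large $C$, the failure probabilities sum to at most $n^{-2}$. Now write $k=\sum_{j=1}^J(k^j-k^{j-1})+(k-k^J)$ and use Lemma 3.1. ∎

**Lemma 3.3.** *Let $T(y)=\sum_ik_i\zeta_i(y)$, where $\zeta_i(y)$ is either $1\{Y_i\le y\}$ or $\delta_i1\{Y_i\le y\}$. For large $n$, outside an event of probability at most $C(n^{-2}+\mathbb P(\Omega_n^c))$,*

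$$\tfrac12\mathbb E|k|\le|k|\le2\mathbb E|k|,\qquad|T(y)-\mathbb ET(y)|\le CI_n\sqrt{\mathbb E|k|}$$

*for all $\theta\in\Theta$, $x\in S_{\mathcal H}$ and $y\in\mathcal Y\cup\{\infty\}$.*

**Proof.** The first step is to show that, with the stated probability,

$$|T-\mathbb ET|\le(4C_1+2)I_n\sqrt{|k|+\mathbb E|k|}\quad\text{for all }\theta,x,y.\tag{3.2}$$

By continuity, $(\theta,x)$ may be restricted to a countable set. Suppose (3.2) fails, and select the first violating triple. Let primes refer to an independent copy of the sample.

By the Chebyshev and Markov inequalities, with conditional probability at least $1/2$ one has both $|T'-\mathbb ET|\le2\sqrt{\mathbb E|k|}$ and $|k'|\le4\mathbb E|k|$ at this triple. As $I_n\ge1$, these imply

$$|T-T'|>2C_1I_n\sqrt{|k|+|k'|}.\tag{3.3}$$

Exchange the $i$th observations of the two samples according to independent fair signs $\sigma_i$. This preserves their joint law and $|k|+|k'|$, and turns $T-T'$ into $\sum_i\sigma_i(k_i\zeta_i-k_i'\zeta_i')$. Condition on both samples and apply Lemma 3.2 to each, with $\xi_i=\sigma_i\zeta_i$ and $\xi_i=\sigma_i\zeta_i'$. The probability that (3.3) holds for some triple is then at most $2(n^{-2}+\mathbb P(\Omega_n^c))$. This proves (3.2).

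Since $\mathbb E|k|\ge n\phi(h)$, the right side of (3.2) is uniformly $o(|k|+\mathbb E|k|)$. Taking $T=|k|$ gives the first assertion, and the second then follows from (3.2). ∎

**Lemma 3.4.** *On $\Omega_n$, whatever the values of $(Y_i,\delta_i)_{i\le n}$, for every $\pi\in\mathcal P$, $y\in\mathcal Y$ and $(\theta,x)$ with $|k|>0$,*

$$\frac1{|k|}\Big|\sum_ik_iw_i\delta_iD_i(y)\Big|\le C\Big(\frac{I_n}{\sqrt{|k|}}+\omega_n(|k|)\Big).$$

**Proof.** By (2.2) and the choice of $Y_i^*$,

$$\sum_tW_{t,i}-\sum_tW_{t,i-1}=\delta_i\big(\psi_i(Y_i)-\psi_i(Y_i^*)\big)\le0 .$$

All weights are positive, so $W_{t,n}\le1$ for each $t$. For $|z|\le1$ and $b\in\mathbb R$, convexity of the exponential gives

$$1+z\tanh b\ge e^{bz}/\cosh b\ge e^{bz-b^2/2}.$$

Therefore $-\lambda_t+\sum_ic_{t,i}\delta_iD_i(y_t)-\lambda_t/2\le0$. Both signs of $v$ are tested, so

$$\Big|\sum_iv_i\delta_iD_i(y_t)\Big|\le\tfrac32\sqrt{\lambda_t}\,\|v\|_2\qquad\text{for every }t=(v,y_t).\tag{3.4}$$

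Choose $w^m\in\mathcal W_m$ with $\|w-w^m\|_\infty\le C_0^22^{-m}$, and put $w^{-1}=0$. For any $r\le J$,

$$k^Jw^r=\sum_{j=1}^J\sum_{m=0}^r(k^j-k^{j-1})(w^m-w^{m-1}).$$

The $(j,m)$ summand has Euclidean norm at most $C2^{-j-m}\sqrt{|k|}$. If nonzero, it is a test vector with

$$\lambda_t\le C\big(\log n+\mathrm{Ent}_n(2^{-j}h,\Theta)+\mathrm{Ent}_n(2^{-m},\mathcal P)\big).$$

Summing (3.4) gives

$$\Big|\sum_ik_i^Jw_i^r\delta_iD_i(y)\Big|\le C\sqrt{|k|}\Big(I_n+\sum_{m=0}^r2^{-m}\sqrt{\mathrm{Ent}_n(2^{-m},\mathcal P)}\Big).$$

Also $\|kw-k^Jw^r\|_1\le C(\sqrt{|k|}+2^{-r}|k|)$ by Lemma 3.1. Divide by $|k|$ and minimise over $r$. ∎

**End of the proof of Theorem 3.1.** Given $(X_i,Y_i)_{i\le n}$, the $\delta_i$ are independent with means $\pi(X_i)$, and $D_i(y)$ is determined by $\delta_1,\dots,\delta_{i-1}$. Thus $(1-\delta_i/\pi(X_i))D_i(y)$ are martingale differences bounded by $C_0$.

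Lemmas 3.3, 3.2 and 3.4 now bound the second, third and fourth terms of (3.1), respectively. Since $|k|\ge n\phi(h)/2$, their sum is $O_{a.co.}(R_n)$, uniformly in $\theta$, $x$ and $y\in\mathcal Y$.

The function $F_h$ is an average of $F(\theta,\cdot,x')$ over $|\langle\theta,x'-x\rangle|\le2h$. By (H4), it is within $Ch^{\alpha_1}$ of $F$, and it increases by at most $C_0/n$ between neighbouring grid points. Both $\hat F$ and $F_h$ are nondecreasing, so

$$\sup_{\theta,x}\sup_{y\in S_{\mathbb R}}|\hat F-F_h|=O_{a.co.}(R_n).\tag{3.5}$$

This proves (a).

For (b), the estimator is $T(y)/T(\infty)$ with $\zeta_i(y)=\delta_i1\{Y_i\le y\}$. Under (H1′), $\mathbb ET(\infty)\ge\mathbb E|k|/C_0$, and $\mathbb ET(y)/\mathbb ET(\infty)$ is an average of $F(\theta,y,x')$ over the same window. Lemma 3.3 and the preceding paragraph apply with this ratio in place of $F_h$. ∎

**Remark 3.1.** If $\mathrm{Ent}_n(\varepsilon,\mathcal P)\le C\varepsilon^{-q}\log n$ with $q<2$, then $\omega_n(N)\le C\sqrt{(\log n)/N}$ for $N\le n$. The unknown mechanism then leaves the order of $R_n$ unchanged.

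Suppose also that $X$ is bounded and that $\Theta$ is covered by $d_n^\Theta$ norm balls of radius $h_n/\log n$. Applying (4.1) below to each ball gives $I_n^2\le C\log(nd_n^\Theta)$. Hence

$$R_n\le C\sqrt{\frac{\log(nd_n^\Theta)}{n\phi(h_n)}},$$

which is the bound to compare with (1.1).

The derivative theorem of Kadiri et al. (2023) extends in the same way.

**Corollary 3.1.** *In the setting of Theorem 3.1(a), suppose that the $r$th derivative $F^{(r)}$ in $y$ also satisfies (H4). Let $H$ be a $C^{r+1}$ distribution function whose density is supported in $[-1,1]$, and let $g_n\to0$. Uniformly in $\theta$, $x$ and $y$ in a compact subset of the interior of $S_{\mathbb R}$,*

$$\frac1{|k|g_n^r}\sum_ik_iH^{(r)}\Big(\frac{y-\check Y_i}{g_n}\Big)-F^{(r)}(\theta,y,x)=O(h_n^{\alpha_1}+g_n^{\alpha_2})+O_{a.co.}(g_n^{-r}R_n).$$

**Proof.** The estimator equals $g_n^{-r}\int H^{(r+1)}(t)\hat F(\theta,y-g_nt,x)\,dt$. By (3.5), replacing $\hat F$ with $F_h$ costs $O_{a.co.}(g_n^{-r}R_n)$. After integration by parts, what remains is an average of $F^{(r)}(\theta,y-g_nt,x')$ over $|t|\le1$ and $|\langle\theta,x'-x\rangle|\le2h_n$. Apply (H4) to $F^{(r)}$. ∎

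### 3.2. Conditional quantile estimation

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1(a) and (H5), if $R_n\to0$, then*

$$\sup_{\theta\in\Theta}\sup_{x\in S_{\mathcal H}}|\hat\vartheta_\theta(\gamma,x)-\vartheta_\theta(\gamma,x)|=O_{a.co.}\big((h_n^{\alpha_1}+R_n)^{1/l}\big).$$

*The corresponding statement holds in case (b).*

**Proof.** Suppose that the uniform error of $\hat F$ is at most $\eta$, and that $t=(2C_0\eta)^{1/l}\le1/C_0$. Then (H5) gives $\hat F(\theta,\vartheta-t,x)<\gamma<\hat F(\theta,\vartheta+t,x)$. As $\hat F$ is nondecreasing, $|\hat\vartheta-\vartheta|\le t$. Take $\eta=C(h_n^{\alpha_1}+R_n)$. ∎

## 4. Uniform rate of convergence and its optimality

Write $\alpha=\alpha_1$ and fix an orthonormal basis $(e_m)_{m\ge0}$. For $0<\kappa\le2$, let

$$\mathcal B_\kappa=\Big\{\beta:\sum_{m\ge0}(m+1)^{2/\kappa-1}\langle\beta,e_m\rangle^2\le1\Big\},\qquad\Theta_\kappa=e_0+(\mathcal B_\kappa\cap e_0^\perp),$$

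and put $\Theta_0=\{e_0\}$. The set $\mathcal B_2$ is the whole unit ball. Consider the following conditions.

**(U1)** $\Theta=\Theta_\kappa$ with $0\le\kappa\le2$, and $\phi(h)=h/C_0$.

**(U2)** $\mathcal P$ consists of all $p(\langle\beta,\cdot\rangle)$ with $\beta\in\mathcal B_{\kappa'}$, $p:\mathbb R\to[1/C_0,1]$ and $|p(u)-p(u')|\le C_0|u-u'|^a$. Here $0<\kappa'\le2$ and $0<a\le1$.

**(U3)** $\mathbb Ee^{\|X\|}\le C_0$.

Let $\mathcal M$ be the set of laws satisfying (H1), (H2), (H4), (H5) and (U1)–(U3). With $q$ and $\rho$ as in (1.2), set

$$\nu=\max\{2\alpha+\kappa,\alpha q\},\qquad h=n^{-1/(1+\nu)}.$$

Then $nh=h^{-\nu}$ and $h^\alpha=n^{-\rho}$.

### 4.1. Conditional distribution and quantile estimation

**Theorem 4.1.** *Use this bandwidth in (2.1). For large $n$ and every law in $\mathcal M$, with probability at least $1-Cn^{-2}$,*

$$\sup_{\theta,x,y}|\hat F-F|\le Cn^{-\rho}(\log n)^{5/2},\qquad\sup_{\theta,x}|\hat\vartheta-\vartheta|\le C\big(n^{-\rho}(\log n)^{5/2}\big)^{1/l}.$$

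**Proof.** Let $\mathcal X_n$ be the ball of radius $3\log n$, so that $\mathbb P(\Omega_n^c)\le C_0n^{-2}$. It remains to bound the entropies.

**Lemma 4.1.** *For fixed $b>0$ and $n^{-b}\le\varepsilon\le1$,*

$$\mathrm{Ent}_n(\varepsilon,\Theta_\kappa)\le C\varepsilon^{-\kappa}\log^3n,\qquad\mathrm{Ent}_n(\varepsilon,\mathcal P)\le C\varepsilon^{-q}\log^3n.$$

**Proof.** The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states the following. For a seminorm $\|\cdot\|_*$ on $\mathbb R^d$ and a standard Gaussian vector $G$, the Euclidean unit ball is covered by at most $\exp(C\varepsilon^{-2}(\mathbb E\|G\|_*)^2)$ seminorm balls of radius $\varepsilon$, with $C$ absolute.

Apply it to $\max_i|\langle\cdot,x_i\rangle|$ on the span of points $x_1,\dots,x_n$ of norm at most $R$. A Hilbert ball of radius $r$ then has $\varepsilon$-entropy at most

$$C(rR/\varepsilon)^2\log(2n).\tag{4.1}$$

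For $\kappa>0$, let $d=\lceil\varepsilon^{-\kappa}\rceil$. By a volume bound, the first $d$ coordinates of $\mathcal B_\kappa$ contribute entropy at most $Cd\log n$. The remaining coordinates lie in a ball with $r^2=d^{1-2/\kappa}\le\varepsilon^{2-\kappa}$. By (4.1), they contribute at most $C\varepsilon^{-\kappa}\log^3n$. This proves the first bound, which is trivial for $\kappa=0$.

For the second, approximate $\beta$ to accuracy $c\varepsilon^{1/a}$. Then round $p$ to accuracy $c\varepsilon$ on a grid of mesh $c\varepsilon^{1/a}$ in $[-3\log n,3\log n]$. These steps contribute $C\varepsilon^{-\kappa'/a}\log^3n$ and $C\varepsilon^{-1/a}\log^2n$. ∎

Lemma 4.1 gives $I_n\le Ch^{-\kappa/2}(\log n)^{5/2}$. For $1\le N\le n$, the choice $2^r\asymp N^{1/\max(2,q)}$ gives $\omega_n(N)\le CN^{-1/\max(2,q)}(\log n)^{5/2}$. Therefore

$$R_n\le C\big(h^{(\nu-\kappa)/2}+h^{\nu/\max(2,q)}\big)(\log n)^{5/2}\le Ch^\alpha(\log n)^{5/2}.$$

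The proofs of Theorems 3.1 and 3.2 now give the result, with constants that are uniform over $\mathcal M$. ∎

### 4.2. The minimax lower bound

**Theorem 4.2.** *Let $S_{\mathbb R}=[-1,1]$ and $0\in S_{\mathcal H}\subset\{\|x\|\le1/2\}$, and let $C_0$ be sufficiently large. There is $c>0$ such that, for large $n$,*

$$\inf_T\sup_{\mathbb P\in\mathcal M}\mathbb P\Big(\sup_{\theta\in\Theta}|T(\theta)-F(\theta,0,0)|\ge c\,\frac{n^{-\rho}}{\log^2n}\Big)\ge\frac14,$$

$$\inf_T\sup_{\mathbb P\in\mathcal M}\mathbb P\Big(\sup_{\theta\in\Theta}|T(\theta)-\vartheta_\theta(\gamma,0)|\ge c\Big(\frac{n^{-\rho}}{\log^2n}\Big)^{1/l}\Big)\ge\frac14,$$

*where the infima are over all estimators.*

**Proof.** One family of laws serves for both possible values of $\nu$. Fix a $C^2$ probability density $\chi$ supported in $[-1,1]$, with $\chi(0)=1$. For $m=1,\dots,M$, take distinct nonzero vectors $z_m\perp e_0$ of norm at most 1, and numbers $b_m\in(0,3]$, $|\mu_m|\le1/2$ and $\pi_m\in[1/3,1]$.

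Define laws $Q_0,\dots,Q_M$, under each of which $U$, $V$ and $\delta$ are independent.

- Under $Q_0$, $X=Ue_0$ with $U$ uniform on $[-3,3]$. The variable $V$ is uniform on $[0,1]$, and $\delta$ has mean $1/2$.
- Under $Q_m$, $X=Ue_0+z_m$ and $U$ has density $h^{-1}\chi(\cdot/h)$. The variable $V$ has density $1+\mu_m\operatorname{sgn}(1/2-v)$ on $[0,1]$, and $\delta$ has mean $\pi_m$.

In all cases $Y=\operatorname{sgn}(V-\gamma)|V-\gamma|^{1/l}$. The measure $Q=Q_0+(h/M)\sum_mb_mQ_m$ has mass in $[1,4]$. Let $\mathbb P$ be its normalisation. Since $X$ identifies the component, $\delta$ is independent of $Y$ given $X$.

For $\theta\in\Theta_\kappa$, given $\langle\theta,X\rangle=u\in[-2,2]$, the density of $V$ is $1+\bar\mu_\theta(u)\operatorname{sgn}(1/2-v)$. Here $\bar\mu_\theta=A_\theta/B_\theta$, with

$$A_\theta(u)=\frac1M\sum_mb_m\mu_m\,\chi\Big(\frac{u-\langle\theta,z_m\rangle}h\Big),\qquad B_\theta(u)=\frac16+\frac1M\sum_mb_m\,\chi\Big(\frac{u-\langle\theta,z_m\rangle}h\Big).$$

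The theorem follows from the next three lemmas.

**Lemma 4.2.** *Suppose that the response probability belongs to $\mathcal P$ and that*

$$\sup_{\theta\in\Theta,\,u}\big(|A_\theta(u)|+h|A_\theta'(u)|\big)\le Ch^\alpha.\tag{4.2}$$

*Then $\mathbb P\in\mathcal M$ for large $C_0$ and $n$. The targets $F(\theta,0,0)$ and $\vartheta_\theta(\gamma,0)$ are monotone functions of $\bar\mu_\theta(0)$. Two values of $\bar\mu_\theta(0)$ in $[-C\eta,C\eta]$ that differ by at least $c\eta$ give targets differing by at least $c'\eta$ and $c'\eta^{1/l}$, respectively.*

**Proof.** One has $\|X\|\le3$, and $\langle\theta,X\rangle$ has density at least $1/24$ on $[-3,3]$. Since $|\langle\theta,x\rangle|\le1$ on $\Theta\times S_{\mathcal H}$, (U3) and (H2) hold.

As $B_\theta\ge1/6$ and $h|B_\theta'|\le C$, bound (4.2) also holds for $\bar\mu_\theta$. Hence

$$|\bar\mu_\theta(u)-\bar\mu_\theta(u')|\le Ch^\alpha\min(1,|u-u'|/h)\le C|u-u'|^\alpha.$$

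Let $G_\mu$ be the distribution function equal to $v+\mu\min(v,1-v)$ on $[0,1]$, and let $s(y)=\operatorname{sgn}(y)|y|^l$. Then $F(\theta,y,x)=G_{\bar\mu}(\gamma+s(y))$ with $\bar\mu=\bar\mu_\theta(\langle\theta,x\rangle)$. This gives (H4).

For $|\mu|\le1/2$, the density of $G_\mu$ lies in $[1/2,3/2]$. Its $\gamma$-quantile $v(\mu)$ is decreasing and bi-Lipschitz in $\mu$, with $v(0)=\gamma$. Moreover $s(\vartheta)=v(\bar\mu)-\gamma$, so $\vartheta\to0$ uniformly. In the inequalities

$$2^{1-l}|y-y'|^l\le|s(y)-s(y')|\le l\max(|y|,|y'|)^{l-1}|y-y'|,$$

the left one gives (H5), and the right one gives the separation of the quantiles. Finally, $F(\theta,0,0)=\gamma+\bar\mu_\theta(0)\min(\gamma,1-\gamma)$. ∎

**Lemma 4.3.** *If $\nu=2\alpha+\kappa$, the bounds of Theorem 4.2 hold without the logarithms, even if all responses are revealed.*

**Proof.** Take $z_m=e_m$, $b_m=1$, $\pi_m=1/2$ and $\mu_m=c_1h^\alpha\sigma_m$, where $\sigma\in\{-1,1\}^M$. Then (4.2) holds. The Kullback–Leibler divergence between any two laws of the complete sample is at most $Cc_1^2nh^{1+2\alpha}=Cc_1^2h^{-\kappa}$.

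If $\kappa=0$, take $M=1$. Then $\bar\mu_{e_0}(0)=\pm\frac67c_1h^\alpha$, and Le Cam's two point bound applies for small $c_1$.

If $\kappa>0$, take $M=\lfloor c_2h^{-\kappa}\rfloor$. For small $c_2$, the index $\theta_E=e_0+2h\sum_{m\in\{1,\dots,M\}\setminus E}e_m$ belongs to $\Theta_\kappa$ for every $E\subset\{1,\dots,M\}$. At this index,

$$\bar\mu_{\theta_E}(0)=c_1h^\alpha\,\frac{M^{-1}\sum_{m\in E}\sigma_m}{1/6+\#E/M}.$$

The Varshamov–Gilbert lemma provides at least $2^{M/8}$ sign vectors at mutual Hamming distance at least $M/8$. For two of them, let $E$ be the larger of $\{m:\sigma_m>\sigma_m'\}$ and $\{m:\sigma_m<\sigma_m'\}$. The two values of $\bar\mu_{\theta_E}(0)$ then differ by at least $c_1h^\alpha/10$. The divergences are at most $Cc_1^2M$, so for small $c_1$ the result follows from Lemma 4.2 and Fano's inequality (Tsybakov, 2009, Chapter 2). ∎

**Lemma 4.4.** *The bounds of Theorem 4.2 hold if $\nu=\alpha q>2\alpha+\kappa$.*

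**Proof.** Here $q>2$. Put $M=\lceil12nh\rceil$, $\varepsilon=M^{-1/q}\asymp h^\alpha$ and $L=\lceil\log n\rceil$.

*Step 1: two priors.* Let $Z\in\{1,\dots,L\}$ have $\mathbb P(Z=j)$ proportional to $j^{-2}\binom{2L}{L+j}$, and let $\tau=(-1)^{Z-1}$. A finite difference of order $2L$ annihilates polynomials of lower degree, so

$$\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}j^{2d-2}=0,\qquad1\le d\le L,$$

with $0^0=1$. The normalising sum for $Z$ is at most $2\binom{2L}{L}$. It follows that

$$\mathbb E[Z^2\tau]\ge\tfrac14,\qquad\mathbb E[Z^{2d}\tau]=0\quad(2\le d\le L).\tag{4.3}$$

Take independent copies $(Z_m,\tau_m)$ and independent fair signs $\sigma_m$. Under the prior $\Pi_\pm$, set

$$s_m=\pm\sigma_m\tau_m,\qquad b_m=\frac{Z_m^2}{L^2}(2+\varepsilon s_m),\qquad\pi_m=\frac1{2+\varepsilon s_m},\qquad\mu_m=\frac{\sigma_m}2 .$$

The variables $b_m\mu_m$ are independent and bounded, with mean $\pm\Delta$, where

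$$\Delta=\frac{\varepsilon\,\mathbb E[Z^2\tau]}{2L^2}\in\Big[\frac{\varepsilon}{8L^2},\frac\varepsilon2\Big].$$

Since $q>2$, $M\Delta^2\to\infty$. By Kolmogorov's maximal inequality, with prior probability tending to one,

$$\max_{r\le M}\Big|\frac1M\sum_{m\le r}b_m\mu_m\Big|\le\varepsilon,\qquad\pm A_{e_0}(0)\ge\frac\Delta2 .\tag{4.4}$$

*Step 2: on the event (4.4), the law belongs to $\mathcal M$.* Suppose first that $\kappa'\ge1$. Take $z_m=e_{M+m}$, $\eta=(3M)^{-1/\kappa'}$ and $\beta=\eta\sum_ms_mz_m\in\mathcal B_{\kappa'}$. Let $p$ interpolate linearly the values $p(0)=1/2$ and $p(\pm\eta)=1/(2\pm\varepsilon)$, and be constant beyond. Its $a$-Hölder constant is at most $C\varepsilon\eta^{-a}\le C$, and $p(\langle\beta,X\rangle)$ is the required response probability.

For $\theta\in\Theta_\kappa$ with $\kappa>0$, the Cauchy–Schwarz inequality gives

$$\frac1M\sum_m|\langle\theta,z_m\rangle|\le M^{-1/\kappa}\le h^{\nu/\kappa}\le h^{1+\alpha}.$$

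For $\kappa=0$ the left side vanishes. Since $\chi$ and $\chi'$ are Lipschitz, $A_\theta$ and $hA_\theta'$ differ from $A_{e_0}$ and $hA_{e_0}'$ by at most $Ch^\alpha$. Together with (4.4), this proves (4.2).

Suppose now that $\kappa'<1$, so that $q=1/a$. Take $z_m=(m/M)e_1$ and $\beta=2^{-1/\kappa'}e_1\in\mathcal B_{\kappa'}$. Let $p$ interpolate in the same way the values $p(0)=1/2$ and $p(\langle\beta,z_m\rangle)=\pi_m$. Its $a$-Hölder constant is at most $C\varepsilon M^a=C$. The sequence $\langle\theta,z_m\rangle$ is monotone in $m$, and $\chi,\chi'$ have bounded variation. Summation by parts and (4.4) therefore give (4.2).

*Step 3: the priors are indistinguishable.* Observe a Poisson process of intensity $2nQ$, with $Y$ hidden when $\delta=0$. In component $m$, count the respondents with $V\le1/2$, the respondents with $V>1/2$, and the nonrespondents. Given these counts, the law of the observations does not depend on the random parameters.

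With $\lambda=nh/(ML^2)$, the counts are independent Poisson variables with means

$$\Lambda_1=\lambda Z_m^2(1+\sigma_m/2),\qquad\Lambda_2=\lambda Z_m^2(1-\sigma_m/2),\qquad\Lambda_3=2\lambda Z_m^2(1+\varepsilon s_m).$$

The sum of these means is at most $6nh/M\le1/2$.

Since $s_m^2=1$, a monomial of degree $d$ in the means has the form $Z_m^{2d}\big(f(\sigma_m)+g(\sigma_m)s_m\big)$. Its expectations under the two priors differ by

$$2\,\mathbb E[Z^{2d}\tau]\;\mathbb E[\sigma_mg(\sigma_m)].$$

For $2\le d\le L$, this vanishes by (4.3). For $d\le1$, it vanishes because $g$ is constant.

Expand the probabilities $\prod_{r=1}^3e^{-\Lambda_r}\Lambda_r^{n_r}/n_r!$ as power series in the means. Summed over all $(n_1,n_2,n_3)$, the absolute values of the terms of degree $d$ total $(2\sum_r\Lambda_r)^d/d!\le1/d!$. The terms with $d\le L$ have equal expectations under the two priors. So the two mixture laws of one component are at total variation distance at most $\sum_{d>L}1/d!\le1/L!$. The components are independent, and the distance for the whole process is at most $M/L!\to0$.

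*Step 4: conclusion.* The process has at least $n$ points with probability tending to one. Given the parameters, $n$ of its points chosen at random form an independent sample from $\mathbb P$, to which any estimator can be applied.

By (4.4), with probability tending to one under $\Pi_\pm$, the law is in $\mathcal M$ and $\pm\bar\mu_{e_0}(0)\ge c\Delta$. By Lemma 4.2, the targets under the two priors then lie on opposite sides of a gap of length $c\Delta$ for $F$, or $c\Delta^{1/l}$ for the quantile.

Comparing the estimator with the midpoint of the gap defines a test. By Step 3, its two error probabilities sum to at least $1-o(1)$. Thus, for some law in $\mathcal M$, the estimator errs by at least half the gap with probability at least $1/2-o(1)$. Finally, $\Delta\ge cn^{-\rho}/\log^2n$. ∎

Lemmas 4.3 and 4.4 cover both cases, which proves Theorem 4.2. ∎

**Corollary 4.1.** *In the setting of Theorem 4.2, the minimax exponent is $\rho$ for the conditional distribution function and $\rho/l$ for the conditional quantile. These equal the complete data exponents if and only if*

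$$a\ge\frac{\alpha\max(1,\kappa')}{2\alpha+\kappa}.$$

**Proof.** The first statement combines Theorems 4.1 and 4.2. With complete data, the upper bound applies with $\mathcal P=\{1\}$ and $\nu=2\alpha+\kappa$, and Lemma 4.3 matches it. The exponents agree exactly when $\alpha q\le2\alpha+\kappa$. ∎

For example, let $\alpha=1$ and let $\beta$ range over the whole unit ball. At a fixed index, $\rho=a/(a+2)$, which equals $1/3$ for a Lipschitz link. Uniformly over $\Theta_2$, $\rho=\min\{1/5,\,a/(a+2)\}$, with a transition at $a=1/2$. In all cases $\rho\to0$ as $a\to0$, so under ordinary MAR, continuity of the response probability alone guarantees no polynomial rate.

## 5. Conclusion

Uniform estimation of single functional index quantiles does not require MAR at each index. Ordinary MAR suffices when the response probability is bounded below and belongs to a given class of controlled entropy, and one imputed sample serves for every index. In the model of Section 4, the resulting estimator attains the minimax exponent (1.2), and the threshold below which missing responses reduce this exponent is explicit.

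The upper and lower bounds differ by logarithmic factors. The lower bound is a worst case over covariate laws, so particular designs may allow faster rates. The optimal bandwidth depends on the model exponents, and the imputation rule can involve exponentially many tests. Data-driven tuning and efficient computation are not addressed here.
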